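# The Worst-Case Arithmetic Cost of Exactly Sampling $K_{33}$-free Ising Models with Biased Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likhosherstov, Maximov and Chertkov showed that inference and exact sampling in a zero-field Ising model on a $K_{33}$-minor-free graph with $N$ vertices take $O(N^{3/2})$ steps. We determine how far this bound can be lowered, graph by graph. We count real operations $+,-,\times,/,\exp,\log$ and flips of biased coins, in the worst case over the flips. Let $\omega$ be the exponent of matrix multiplication, and let $\Phi(G)$ be the maximum of $\sum_i L_i^\omega$ over families of disjoint $L_i\times L_i$ grid minors of $G$. On every graph without isolated vertices, and for almost every choice of interactions, exact sampling and inference each need $\Omega(\Phi(G))$ steps. On $K_{33}$-free graphs, $O(N^\delta\Phi(G))$ steps suffice for every $\delta>0$. The optimal exponent for the class is therefore exactly $\omega/2$. The lower bound does not cover expected time, approximate sampling, or arithmetic on continuous random variables.

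## 1 Introduction

Exact samplers for planar Ising spin glasses use linear algebra and obtain the partition function along the way. It is not clear that they have to. A sample has only $N$ bits, and it can be reached by exponentially many runs, none of which finds the partition function. Coupling from the past (Propp and Wilson 1996) works in this way, but its running time is unbounded. We show that a sampler which flips coins and has a bounded running time must pay for the linear algebra.

**Related work.** Kasteleyn (1963) expressed planar partition functions as Pfaffians. Using nested dissection (Lipton, Rose and Tarjan 1979), Wilson (1997) sampled planar perfect matchings (PMs) in $O(N^{3/2})$ steps. Likhosherstov, Maximov and Chertkov (2019), cited below as LMC, obtained the same bound for inference and sampling in $K_{33}$-free zero-field Ising models. They call the bound tight, but do not prove a lower bound. Fast matrix multiplication reduces the planar exponent to $\omega/2$, for uniform sampling of PMs (Mucha and Sankowski 2006) and for weighted counting (Yuster 2008).

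The closest lower bound is due to Curticapean and Wang (2026). They write an $n\times n$ determinant as the PM partition function of a grid of side $O(n)$. By Baur and Strassen (1983), the exponent $\omega/2$ is then optimal for counting. Andrews (2022), building on Andrews and Forbes (2022), proved that every nonzero polynomial multiple of the determinant is as hard as matrix multiplication. Neither result treats sampling.

For sampling there is a classical obstruction: boundedly many fair coins produce only dyadic probabilities (Knuth and Yao 1976). Our argument is an algebraic relative of this observation about denominators.

**Contribution.** We work with unit-cost real arithmetic, exponentials, logarithms and biased coins. For almost all interactions, we prove that an exact sampler has a run of length $\Omega(\Phi(G))$. On the square grid this is $\Omega(N^{\omega/2})$. No complexity hypothesis is used, and the sampler may branch in any way.

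We also match the bound, up to a factor $N^\delta$, on every $K_{33}$-free graph. The upper exponent $\omega/2$ for the whole class is to be expected from the works above. The new results are the lower bound for sampling and the determination of the cost for each individual graph.

**Structure.** Sections 2 and 3 fix the notation and the model of computation. Section 4 develops the lower bound, and Section 5 the algorithm. Section 6 combines them and discusses their scope. The proofs are in Appendices A and B.

## 2 Definitions and Notations

Throughout, $G=(V,E)$ is a simple graph with $N$ vertices, none of them isolated. We write $G(U)$ for an induced subgraph and $\operatorname{tw}$ for treewidth. A graph is *$K_{33}$-free* if it has no $K_{3,3}$ minor. A *model* of a minor consists of disjoint trees, called *branch sets*, and one connecting edge for each edge of the minor. Triconnected components, virtual edges and bonds are as in LMC, Section 5.2. Biconnected components are called *blocks*.

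For $\alpha\ge2$ put

$$\Phi_\alpha(G)=\max\sum_i L_i^\alpha ,$$

where the maximum is over lists of integers $L_i\ge1$ such that the disjoint union of the $L_i\times L_i$ grids is a minor of $G$. Then $N\le\Phi_\alpha(G)\le N^{\alpha/2}$. We write $\Phi=\Phi_\omega$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ (Schönhage 1981).

We use three published results.

**(F1)** A nonempty planar graph $H$ has a grid minor of side at least $(\operatorname{tw}H+1)/8$ (Robertson, Seymour and Thomas 1994).

**(F2)** The direct sum of the $n_\nu\times n_\nu$ matrix multiplication tensors, with all $n_\nu\ge2$, has border rank at least $\sum_\nu n_\nu^\omega$ (Schönhage 1981).

**(F3)** Let $u_1,\dots,u_d$ be complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$. The field $\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree over $\mathbb C$ at least $d$ plus the rank of the Jacobian matrix of the $u_i$ (Ax 1971).

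## 3 Problem Setup

The zero-field Ising (ZFI) model with interactions $J\in\mathbb R^E$ is the distribution

$$\mathbb P(x)=\frac1Z\exp\Big(\sum_{e=\{u,v\}\in E}J_ex_ux_v\Big),\qquad x\in\{\pm1\}^V .$$

*Inference* means computing $Z$. *Exact sampling* means returning $x$ with precisely this distribution. Put

$$w_e=e^{-2J_e},\qquad \mathcal Z(w)=\sum_x\ \prod_{e=\{u,v\}:\,x_u\ne x_v}w_e .$$

Then $Z=e^{\sum_eJ_e}\mathcal Z(w)$, and the all-plus configuration has probability $1/\mathcal Z(w)$.

An *algorithm* for $G$ first loads $J$, in $|E|$ steps. Each further step does one of the following:

- loads a constant from a fixed countable set;
- applies $+,-,\times,/,\exp$ or $\log$ to stored real numbers;
- flips a coin whose bias is a stored number in $[0,1]$.

Control is free. The next instruction and the returned configuration may be arbitrary functions of $G$, $J$ and the earlier flips. For inference, $Z$ must be a stored number.

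The model thus covers comparisons, rounding, pivoting, square roots, table lookup, and comparison of a uniform random number with a computed threshold. In particular it covers the algorithms of LMC.

The *cost at $J$* is the supremum of the number of steps over all sequences of flips that have positive probability.

## 4 Reducing Matrix Multiplication to Sampling

### 4.1 Determinants in the ZFI Model

The first lemma is a spin counterpart of the construction of Curticapean and Wang. As in their work, the sign of a permutation is collected locally on a grid. The complex weights appear only in the analysis and are never given to the sampler.

**Lemma 1.** *Suppose $G$ has disjoint grid minors of sides $4m_1+1,\dots,4m_s+1$. Let $X$ be a block-diagonal matrix of indeterminates, with blocks of sizes $m_1,\dots,m_s$ and total size $n$. There are numbers $a_e\in\mathbb C$, linear forms $\ell_e$ and a constant $\kappa\neq0$ such that*

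$$\mathcal Z\big(a+\varepsilon\,\ell(X)\big)=\kappa\,\varepsilon^n\det X+O(\varepsilon^{n+1}).\tag{1}$$

### 4.2 From Runs to Chains

Let $F\supseteq\mathbb C$ be a field over which the $w_e$ are algebraically independent. A *chain* of length $T$ over $F$ is a sequence $g_1,\dots,g_T$ of nonzero elements of the algebraic closure of $F(w)$, in which each $g_i$ satisfies one of two conditions:

- **(A)** $g_i$ is an $F$-linear combination of $1$, the $w_e$, and $g_1,\dots,g_{i-1}$;
- **(M)** $g_i^q=f\prod_{j<i}g_j^{q_j}$ for some $f\in F$ and integers $q\ge1$ and $q_j$.

Call an element *$T$-decomposable* if it is a finite sum of elements, each of which occurs in some chain of length at most $T$. The number of summands is not restricted.

An output probability is a sum over runs, which leads to the next lemma. Exponentials and logarithms are absorbed into $F$, in the spirit of the structure theorem of Risch (1979).

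**Lemma 2.** *For every algorithm, the following holds for almost all $J$. If the algorithm performs exact sampling or inference at $J$ with finite cost $T$, then $1/\mathcal Z$ is $O(T)$-decomposable over some such field $F$.*

### 4.3 The Lower Bound

The main step shows that summing over runs does not help.

**Lemma 3.** *Let $\mathcal Z$ be any complex polynomial satisfying (1), with block sizes $3n_1,\dots,3n_s$ and all $n_\nu\ge2$. If $1/\mathcal Z$ is $T$-decomposable, then $\sum_\nu n_\nu^\omega\le3T$.*

In the proof we let all pivots of $X$ tend to zero at different rates. Then $1/\mathcal Z$ has a term that is singular in all pivots at once. Some single summand must contain this term, so a single chain must detect every pivot. We extract matrix multiplication from the third derivatives of that chain.

Degenerating a polynomial to a product of principal minors is an idea of Andrews and Forbes, and Andrews extracted matrix multiplication from such products. We need a version for algebraic functions and for many blocks, and prove it directly.

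**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every graph $G$ without isolated vertices, every algorithm as in Section 3, and almost all $J\in\mathbb R^E$: if the algorithm performs exact sampling or inference at $J$, then its cost at $J$ is at least $c_0\Phi(G)$.*

Correctness is assumed only at $J$ itself. The theorem therefore also applies to samplers designed for a small open set of interactions, such as ferromagnets at very high temperature.

## 5 Dynamic Programming Adapted to Grid Minors

### 5.1 Reduction to PM Models

The *expanded dual* of a plane triangulation is its dual graph with every vertex replaced by a triangle. It is planar and cubic.

We use the following reduction from LMC (Sections 4 and 5, and the proof of their Theorem 2). Let $G$ be $K_{33}$-free. The triconnected components of its blocks have total size $O(N)$. Each is a bond, a copy of $K_5$, or a simple biconnected planar graph $G_a$. Apart from $O(N)$ steps, inference and sampling on $G$ need only $O(1)$ calls for each $G_a$. Each call performs inference or sampling in a PM model on a subgraph of the expanded dual of a triangulation of $G_a$. In a *PM model*, a perfect matching has probability proportional to the product of its edge weights.

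Triangulating with arbitrary chords may create large grid minors. We instead put a new vertex in each face, and join it to the vertices of that face with zero interactions. This multiplies $Z$ by a known power of two and preserves the law of the original spins. Let $G_a^*$ be the expanded dual of this triangulation.

**Lemma 4.** *For fixed $\alpha\ge2$, $\Phi_\alpha(G_a^*)=O(\Phi_\alpha(G_a))$.*

**Lemma 5.** *For fixed $\alpha\ge2$, $\sum_a\Phi_\alpha(G_a)=O(\Phi_\alpha(G))$.*

### 5.2 Inference and Sampling of PMs

**Lemma 6.** *Fix $\alpha>\omega$. Let $\hat G$ be a planar graph with $\hat N$ vertices, degrees at most three, positive edge weights and at least one PM. Inference and exact sampling in its PM model cost $O(\Phi_\alpha(\hat G)\log^{\alpha+1}\hat N)$.*

The algorithm is a form of nested dissection and is given in Appendix B.

## 6 $K_{33}$-free Topology

### 6.1 Matching Bounds

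**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ such that the following holds, in the model of Section 3, for every $K_{33}$-free graph $G$ without isolated vertices. Inference and exact sampling can be performed at cost at most $C_\delta N^\delta\Phi(G)$ for all $J$. Every algorithm for either task has cost at least $c_0\Phi(G)$ for almost all $J$.*

The upper bound does not exploit free control. It uses polynomial-time preprocessing of the graph, followed by arithmetic, zero tests and coin flips.

A square grid has $\Phi=N^{\omega/2}$, the largest possible value. This gives the exponent of the class.

**Corollary.** *In the model of Section 3, the optimal exponent of worst-case exact sampling for $K_{33}$-free ZFI models is $\omega/2$. The same holds for square grids. In particular, cost $N^{1+o(1)}$ is attainable if and only if $\omega=2$.*

Since $\omega<2.372$ (Alman et al. 2025), the exponent is below $1.186$. The bound $\omega\le9/4$ announced by OpenAI (2026) would make it at most $9/8$.

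### 6.2 Discussion: Scope of the Lower Bound

*Expected cost.* The worst case cannot be replaced by the expectation in our model. Free control can round all probabilities down to rationals, sample from the rounded values with $O(N)$ coins, and treat the tiny remainder by brute force.

*Generic interactions.* Theorem 1 applies with probability one to interactions with a joint density, such as the Gaussian ones in the experiments of LMC. It says nothing about a prescribed null set, such as homogeneous interactions.

*Randomness.* The proof needs an output probability to be a finite sum. It does not cover algorithms that do arithmetic on continuous random variables.

## 7 Conclusion

For real arithmetic with biased coins, packings of grid minors determine the worst-case cost of inference and exact sampling on every $K_{33}$-free graph, up to a factor $N^\delta$. The exponent $3/2$ of LMC can be lowered to $\omega/2$ and no further. On no graph of the class is exact sampling cheaper than inference by a polynomial factor.

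## Appendix A: Technical Proofs

**Lemma 1 proof.** We first build a graph $H_m$ for a single $m\times m$ block. It has spins $s_{jk}$ for $0\le j,k\le m$, and spins $c_{jk},r_{jk}$ for $1\le j,k\le m$. With $\mathrm i=\sqrt{-1}$, its edges and their weights $w_e$ are as follows.

- The spin $c_{jk}$ is joined with weight $\mathrm i$ to $s_{j-1,k-1}$, $s_{j-1,k}$, $s_{j,k-1}$ and $r_{jk}$.
- The spin $r_{jk}$ is joined to $s_{jk}$ with weight $\varepsilon X_{jk}$.
- Consecutive boundary spins of the array $s$ are joined by two-edge paths. Both edges have weight $0$ on the sides $j=0$ and $k=0$, and weight $\mathrm i$ on the other two sides.

This is a minor of the grid $\{0,\dots,4m\}^2$. Represent $s_{jk}$ by $(4j,4k)$ together with its neighbors, and $r_{jk}$ by $(4j-1,4k-1)$. Represent $c_{jk}$ by the other eight points of the $3\times3$ square centered at $(4j-2,4k-2)$. The unused boundary points are the middle spins of the paths.

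Sum out the middle spins. A path of weight $0$ forces its ends to agree. A path of weight $\mathrm i$ forces them to disagree and contributes $2\mathrm i$.

Next sum out $c_{jk}$. If $h$ of its neighbors are negative, the result is $\mathrm i^h+\mathrm i^{4-h}$. This is $2$ if the neighbors all agree, $-2$ if $h=2$, and $0$ otherwise.

Fix $s_{00}=1$ by symmetry. A nonzero term is then determined by the set $M=\{(j,k):r_{jk}\ne s_{jk}\}$, through

$$s_{jk}=(-1)^{|M\cap([1,j]\times[1,k])|}.$$

The boundary conditions say that $M$ meets every row and every column an odd number of times. Hence $|M|\ge m$, with equality exactly when $M$ is the graph of a permutation $\pi$.

In that case the neighbors of $c_{jk}$ all agree if and only if $\pi(j)\ge k$ and $\pi^{-1}(k)\ge j$. There are $m+\operatorname{inv}\pi$ such cells, so the sign is $(-1)^{m^2-m-\operatorname{inv}\pi}=\operatorname{sgn}\pi$. This proves (1) for $H_m$.

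Finally, take a model of the disjoint union of the $H_{m_\nu}$ in $G$. Give weight $0$ to the edges of its branch sets, and weight $1$ to all unused edges. Then $\mathcal Z$ is a power of two times the product of the polynomials of the $H_{m_\nu}$. ∎

**Lemma 2 proof.**

*Step 1: an identity of functions.* At a point of finite cost, the algorithm follows a finite tree of instructions that branches at coin flips. Extend each run by $O(T)$ steps that compute its probability $p_r$, a product of biases and their complements. Exactness gives

$$\sum_rp_r=1/\mathcal Z\tag{2}$$

at $J$, where $r$ ranges over the runs that return the all-plus configuration. For inference, extend one run to compute $1/\mathcal Z$, so that (2) has a single term.

There are countably many trees. For each tree, all stored values are analytic on the open set where its instructions are defined. On each component of that set, (2) holds either identically or only on a null set. Outside a countable union of null sets, (2) is therefore an identity of analytic germs at $J$. From now on, values are germs.

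We regard the $w_e$ as the inputs, and begin each run by computing $J_e=-\frac12\log w_e$. Runs still have length $O(T)$.

*Step 2: separating exponentials from logarithms.* Each $\exp$ or $\log$ step involves two stored values $f$ and $e^f$. Associate with it the germ $u=f-f(J)$. Let $\Lambda$ be the $\mathbb Q$-span of these germs over all runs, and let $d=\dim\Lambda$.

Let $\mathbb L$ be the field generated over $\mathbb C$ by all $u$ and $e^u$ with $u\in\Lambda$. It contains every stored value. Since $\Lambda$ contains the centered coordinates $J_e$, (F3) gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb L\ge d+|E|.\tag{3}$$

So the space $\mathcal D$ of Kähler differentials of $\mathbb L$ over $\mathbb C(w)$ has dimension at least $d$. Define $\mathbb L$-linear maps $\phi,\psi:\Lambda\otimes\mathbb L\to\mathcal D$ by $\phi u=\mathrm du$ and $\psi u=\mathrm d(e^u)/e^u$ for $u\in\Lambda$.

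Consider one run, with associated germs $u_1,u_2,\dots$ in order. Let $\Lambda_i$ be the $\mathbb Q$-span of the first $i$ of them, and let $\mathcal D_i$ be the $\mathbb L$-span of $\phi\Lambda_i$ and $\psi\Lambda_i$. Put $\chi_i=1$ for an $\exp$ step and $\chi_i=0$ for a $\log$ step.

The argument of step $i$ is a rational function of $w$ and the earlier $u_j,e^{u_j}$. Hence $\phi u_i\in\mathcal D_{i-1}$ if $\chi_i=1$, and $\psi u_i\in\mathcal D_{i-1}$ if $\chi_i=0$. By induction, $\mathcal D_i=(\psi-\phi)(\Lambda_i\otimes\mathbb L)$.

Taking all runs together, $\psi-\phi$ is onto $\mathcal D$, and so it is bijective. The map $\Theta=(\psi-\phi)^{-1}\psi$ satisfies

$$(\Theta-\chi_i)u_i\in\Lambda_{i-1}\otimes\mathbb L\quad\text{for every run and every }i.\tag{4}$$

These are linear equations for $\Theta$ with rational coefficients. They therefore also have a rational solution, which we now call $\Theta$. By (4), it preserves every $\Lambda_i$ and has no eigenvalues other than $0$ and $1$.

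Let $\Pi$ be the spectral projector of $\Theta$ for the eigenvalue $1$. It is given by a rational polynomial in $\Theta$ that takes the values $0$ at $0$ and $1$ at $1$. Hence $(\Pi-\chi_i)u_i\in\Lambda_{i-1}$.

*Step 3: the field of constants.* Let $F$ be generated over $\mathbb C$ by the $e^u$ with $u\in\operatorname{im}\Pi$ and the $u\in\ker\Pi$. Then $\operatorname{trdeg}_{\mathbb C}F\le d$. At an $\exp$ step and at a $\log$ step, respectively,

$$e^{u_i}=e^{\Pi u_i}\prod_{j<i}e^{q_ju_j},\qquad u_i=(u_i-\Pi u_i)+\sum_{j<i}q_ju_j,$$

with rational $q_j$. These are steps of types (M) and (A) over $F$, and they refer only to the same run. Arithmetic steps are also of these types. So the nonzero values of each run form a chain.

In particular, $\mathbb L$ is algebraic over $F(w)$. By (3), the $w_e$ are algebraically independent over $F$. Now (2) proves the lemma. ∎

**Lemma 3 proof.**

*Step 1: series expansion.* Let $P,Y,Q$ be matrices of indeterminates with the block shape of $X$, and let $\xi_e$ be further indeterminates. Let $\Bbbk$ be the algebraic closure of $F(P,Y,Q,\xi)$.

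Let $\mathbb H$ be the field of Hahn series

$$\sum_{\gamma\in\mathbb Q^{n+1}}c_\gamma\,t^\gamma,\qquad t^\gamma=\varepsilon^{\gamma_0}t_1^{\gamma_1}\cdots t_n^{\gamma_n},\quad c_\gamma\in\Bbbk .$$

Supports are well ordered for the lexicographic order on $(\gamma_0,\gamma_n,\dots,\gamma_1)$. This field is algebraically closed (MacLane 1939). For $f\ne0$, let $v(f)$ be the least exponent in $f$, and let $v_j(f)$ be its coordinate $j$.

With $D=\operatorname{diag}(t_1,\dots,t_n)$, substitute

$$X=PDYDQ,\qquad w_e=a_e+\varepsilon\,\ell_e(X)+\varepsilon^{n+1}\xi_e .$$

The $\xi_e$ keep the $w_e$ algebraically independent over $F$. The substitution therefore extends to an embedding of the algebraic closure of $F(w)$ in $\mathbb H$.

By (1), $v(1/\mathcal Z)=(-n,-2,\dots,-2)$. Some summand $p$ of $1/\mathcal Z$ has a nonzero coefficient at this exponent. Fix a chain $g_1,\dots,g_T$ that contains $p$.

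*Step 2: the chain detects every $t_j$.* Fix $j\ge1$. Let $R$ be the ring of series in which $t_j$ never has a negative exponent. It contains $F$ and all $w_e$.

If $f\in R$ and $v_j(f)=0$, then $f=c\,t^{v(f)}(1+h)$, where $h\in R$ and all exponents of $h$ are positive in our order. By the binomial series, all rational powers of $f$ lie in $R$.

If $v_j(g_i)=0$ for every $i$, induction would thus put the whole chain in $R$. But $p\notin R$. So for each $j\geq1$, some $g_i$ has $v_j(g_i)\ne0$.

Choosing an integer vector $(e_i)$ outside $n$ hyperplanes, we obtain a product $g=\prod_ig_i^{e_i}$ whose leading term $c\,t^\gamma$ has $\gamma_1,\dots,\gamma_n\ne0$.

*Step 3: the leading coefficient.* A derivation of $F(P,Y,Q,\xi)$ over $F$ extends to $\Bbbk$, and then to $\mathbb H$ coefficientwise. Any derivation of $\mathbb H$ that kills $F$ and all $w_e$ also kills $g$, since $g$ is algebraic over $F(w)$.

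Write $I_{ij}$ for the matrix units. For $i<j$ in the same block, define derivations by $\lambda Y=I_{ji}Y$ and $\lambda'P=PI_{ji}$, each vanishing on the other indeterminates. Then $\lambda-(t_j/t_i)\lambda'$ kills $X$, and hence $g$. Since $v(t_j/t_i)>0$, the coefficient of $t^\gamma$ gives $\lambda c=0$.

The same argument with $Q$ gives $\rho c=0$ for the derivation $\rho Y=YI_{ij}$. Finally, let $\eta_jY=I_{jj}Y+YI_{jj}$. Then $\eta_j-t_j\,\partial/\partial t_j$ kills $X$, so $\eta_jc=\gamma_jc$.

Let $d_1,\dots,d_n$ be the *pivots* of $Y$, that is, the ratios of its consecutive leading principal minors. Every $\lambda$ and $\rho$ kills them, and $\eta_jd_i=2\delta_{ij}d_i$. Hence

$$\frac{\partial c}{c}=\frac12\sum_{j=1}^n\gamma_j\frac{\partial d_j}{d_j}\tag{5}$$

whenever $\partial$ is one of the $\lambda,\rho,\eta_j$. There are as many of these derivations as indeterminates in $Y$, and they are linearly independent at $Y=I$. So (5) holds for every partial derivative in an entry of $Y$.

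*Step 4: third derivatives have small rank.* For $f\neq0$, let $\tau(f)$ be the tensor with entries $\partial\partial'(\partial''f/f)$, where $\partial,\partial',\partial''$ range over these partial derivatives. We claim that $\tau(g)$ has rank at most $3T$ over $\mathbb H$.

Take one new variable $y$ for each indeterminate in $Y$. The Taylor map $f\mapsto\hat f=\sum_\mu(\partial^\mu f)\,y^\mu/\mu!$ is a ring homomorphism $\mathbb H\to\mathbb H[[y]]$. Each $\hat w_e$ is affine in $y$. Put

$$u_i=\log(\hat g_i/g_i),\qquad z_i=e^{u_i}-1-u_i .$$

Let $W$ be the $\mathbb H$-span of $1$, the variables $y$, and $z_1,\dots,z_T$. Since $\hat g_i=g_i(1+u_i+z_i)$, we have $\hat g_i\in W$ if and only if $u_i\in W$. Inductively, a step (A) gives the first membership and a step (M) gives the second. So both hold for all $i$.

Let $l_i$ and $u_i^{(2)}$ be the linear and quadratic parts of $u_i$. The quadratic part of $z_i$ is $l_i^2/2$. Hence every $u_i^{(2)}$ is a linear combination of $l_1^2,\dots,l_T^2$. The cubic part of $z_i$ is $l_iu_i^{(2)}+l_i^3/6$.

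It follows that the cubic part of any element of $W$ has the form $\sum_{i\le T}l_i^2\,l_i'$, with linear forms $l_i'$. Its tensor of third derivatives has rank at most $3T$. Applying this to $\log(\hat g/g)=\sum_ie_iu_i$ proves the claim.

*Step 5: matrix multiplication.* The entries of $\tau(g)$ lie in the valuation ring $\{v\ge0\}$, on which taking the constant term is a ring homomorphism. By (5), their constant terms form the tensor

$$\tau(c)=\tfrac12\sum_j\gamma_j\,\tau(d_j).$$

Border rank at most $3T$ is defined by polynomial equations over $\mathbb Q$. These equations hold for $\tau(g)$, hence for $\tau(c)$, and hence for the value of $\tau(c)$ at $Y=I$.

In block $\nu$, vary $Y$ only through $n_\nu\times n_\nu$ matrices $A,B,C$, placed as

$$\begin{pmatrix}I&A&0\\0&I&B\\C&0&I\end{pmatrix}.$$

The first $2n_\nu$ pivots equal $1$. The others are the pivots of the Schur complement $I+CAB$. Their logarithms are $(CAB)_{ii}$, up to terms of degree at least six.

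Restrict the three indices of $\tau(c)$ at $Y=I$ to the entries of the matrices $A$, $B$ and $C$, respectively. The result is

$$\tfrac12\sum_\nu\sum_i\gamma_{\nu,i}\,(C_\nu A_\nu B_\nu)_{ii},$$

where each $\gamma_{\nu,i}$ is one of the nonzero numbers $\gamma_j$. After rescaling the rows of each $C_\nu$, this is the direct sum in (F2). Hence $\sum_\nu n_\nu^\omega\le3T$. ∎

**Theorem 1 proof.** Assume that the cost $T$ is finite, and take grids attaining $\Phi(G)$. Those of side below $25$ contribute $O(N)$, and $N\le2|E|\le2T$. For each other grid put $n_\nu=\lfloor(L_\nu-1)/12\rfloor\ge2$. Lemma 1 applies with $m_\nu=3n_\nu$. For almost all $J$, Lemmas 2 and 3 give $\sum_\nu n_\nu^\omega=O(T)$. Hence $\Phi(G)=O(T)$. ∎

**Lemma 4 proof.** A vertex $x$ of $G_a^*$ corresponds to a triangle of the triangulation together with one of its sides. Choose an end $\pi(x)$ of that side which belongs to $G_a$. This map has two properties.

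1. Adjacent vertices have images that are equal or adjacent in $G_a$. So connected sets have connected images.
2. If $\pi(x)=\pi(y)$, then $x$ and $y$ lie on a common face of $G_a^*$, namely the face containing $\pi(x)$.

Take disjoint grid models attaining $\Phi_\alpha(G_a^*)$. Those of side below six contribute $O(|V(G_a)|)$, and we discard them.

A grid of side $L\ge6$ is a subdivision of a 3-connected graph, so its embedding in the sphere is unique. Each rectangle in the grid therefore lifts to a cycle of $G_a^*$ that separates the branch sets inside the rectangle from those outside it.

Two disjoint subgrids of side $L'=\lfloor L/2\rfloor$ occupy disjoint discs, and at least one of these discs is bounded in the plane. Keep only that subgrid. For model $i$, let $C_i$ be its perimeter cycle, and let $A_i$ be the union of its interior branch sets.

The sets $\pi(A_i)$ are pairwise disjoint. Otherwise, some $x\in A_i$ and $y\in A_j$ share a face, which lies inside both $C_i$ and $C_j$. These disjoint cycles are then nested, say with $C_j$ inside $C_i$. Model $i$ connects $x$ to $C_i$, so it meets $C_j$, a contradiction.

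In one model, take the interior parts of the $h=\lfloor(L'-1)/2\rfloor$ interior rows with even index. Any two are separated by a rectangle, so their images under $\pi$ are disjoint by property 2. The same holds for columns. Every row image meets every column image.

The unions of a row image and a column image are thus connected and pairwise intersecting, and fewer than $h$ vertices cannot meet them all. They form a bramble of order at least $h$, so $\operatorname{tw}G_a(\pi(A_i))\ge h-1$ (Seymour and Thomas 1993). By (F1), $\pi(A_i)$ contains a grid minor of side $\Omega(L)$. Summing over $i$ proves the lemma. ∎

**Lemma 5 proof.** Root the tree of blocks of each connected component. Within a non-root block, root the tree of triconnected components at one that contains the parent articulation point.

For a non-root component $a$, let $S_a$ consist of the two ends of its parent virtual edge. For a root component, let $S_a$ consist of the parent articulation point, if there is one. The sets $V(G_a)\setminus S_a$ are pairwise disjoint.

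Take grid models attaining $\Phi_\alpha(G_a)$. Those of side below ten contribute $O(N)$ in total, and we discard them. Each remaining grid, of side $L$, has a subgrid of side at least $(L-2)/3$ that avoids $S_a$. Pass to these subgrids.

If $a$ is not a root, then $G_a$ without its parent virtual edge is connected. Contract each grid model to a vertex, and take a simple path between the two vertices of $S_a$. Inside each model that it visits, expand the path through the branch sets of one row and one column. Call the resulting path $P_a$. Each grid still has a subgrid of side at least $(L-5)/6\ge L/12$ that avoids $P_a$. For a bond, let $P_a$ be any edge other than the parent virtual edge.

Now work upwards from the leaves. Whenever $P_a$ or a retained grid uses the virtual edge of a child $b$, replace that edge by the already expanded path $P_b$. Each $P_b$ is used at most once, and its inner vertices avoid all other retained grids. We obtain disjoint grid minors of $G$, each with at least $1/12$ of its original side. ∎

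**Theorem 2 proof.** The lower bound is Theorem 1. For the upper bound, put $\alpha=\omega+\delta$. Note that $\Phi_\alpha$ does not increase on subgraphs. The reduction of Section 5.1 and Lemmas 4–6 therefore give cost $O(\Phi_\alpha(G)\log^{\alpha+1}N)$. Every grid minor has side at most $\sqrt N$, so $\Phi_\alpha(G)\le N^{\delta/2}\Phi(G)$. ∎

## Appendix B: Sampling PMs of a Planar Graph

This appendix proves Lemma 6. The order of updates follows the recursive scheme used by Colbourn, Myrvold and Neufeld (1996) for trees. We store solution spaces instead of Schur complements, so singular submatrices need no special treatment.

### B.1 Decomposition

Let $U$ be a set of at least two vertices. The graph $\hat G(U)$ has a balanced separator with at most $\operatorname{tw}\hat G(U)+1$ vertices. Distributing these vertices between the two sides splits $U$ into parts of size at most $2|U|/3$. Since degrees are at most three, the number of edges between the parts is

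$$s_U=O(\operatorname{tw}\hat G(U)+1).$$

For planar graphs, such a split can be found in polynomial time (Seymour and Thomas 1994).

Starting from the whole vertex set $\hat V$, split recursively. This gives a binary tree of depth $h=O(\log\hat N)$. Sets of equal depth are disjoint, so (F1) gives $\sum_Us_U^\alpha=O(h\,\Phi_\alpha(\hat G))$.

Let $b_U$ be the number of edges leaving $U$. Write $b_U=\sum_Ab_{U,A}$, according to the ancestor $A$ at which each edge was cut. We have $b_{U,A}\le s_A$. An edge leaves at most $2h$ sets of the tree, so $\sum_Ub_{U,A}\le2hs_A$. By convexity,

$$\sum_Ub_U^\alpha\le h^{\alpha-1}\sum_A\sum_Ub_{U,A}^\alpha\le2h^\alpha\sum_As_A^\alpha=O\big(h^{\alpha+1}\Phi_\alpha(\hat G)\big).\tag{6}$$

### B.2 Local Equations

Let $K$ be a Kasteleyn matrix of $\hat G$, so that the partition function is $\sqrt{\det K}$. For each ordered pair of neighbors keep a switch $\theta_{vu}\in\{0,1\}$, initially $1$, and put $K^\theta_{vu}=\theta_{vu}\theta_{uv}K_{vu}$.

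When $v$ chooses its partner, we set its other switches $\theta_{vu}$ to zero. Then $K^\theta$ is a Kasteleyn matrix of the model conditioned on the choices made so far. It is nonsingular, because these choices have positive probability. Differentiating $\frac12\log\det K^\theta$ in the weight of an edge shows that the conditional probability of $\{v,u\}$ is

$$K^\theta_{vu}\,\big((K^\theta)^{-1}\big)_{uv}.\tag{7}$$

Introduce unknowns $x_v$ and $z_{vu}$. Assign to each vertex $v$ the equations

$$z_{vu}=\theta_{vu}x_v\ \text{ for each neighbor }u,\qquad\sum_u\theta_{vu}K_{vu}z_{uv}=0.\tag{8}$$

They involve only the switches of $v$. For a vertex set $U$, let $\mathcal S(U)$ be the solution space of the equations of its vertices, projected to the $2b_U$ unknowns on the edges leaving $U$.

If $U$ and $U'$ are disjoint, their equations share only the unknowns on the edges between them. So bases of $\mathcal S(U)$ and $\mathcal S(U')$ yield a basis of $\mathcal S(U\cup U')$ by one kernel computation and one image computation. This *merge* costs $O((1+b_U+b_{U'})^\alpha)$ (Ibarra, Moran and Hui 1982).

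### B.3 Recursion

First compute all $\mathcal S(U)$ from the leaves upwards. Then traverse the tree, entering each set $U$ with the current space $\mathcal S(\hat V\setminus U)$. At a set with children $U'$ and $U''$:

1. Merge $\mathcal S(\hat V\setminus U)$ with $\mathcal S(U'')$, and process $U'$.
2. Merge $\mathcal S(\hat V\setminus U)$ with the updated $\mathcal S(U')$, and process $U''$.
3. Merge the two updated child spaces to update $\mathcal S(U)$.

At a leaf $\{v\}$, combine $\mathcal S(\hat V\setminus\{v\})$ with (8), replacing the final $0$ by $1$. This system has constant size. It determines the values $z_{uv}=\theta_{uv}x_u$, where $x$ is column $v$ of $(K^\theta)^{-1}$. The numbers $\theta_{vu}K_{vu}z_{uv}$ are therefore the probabilities (7). Draw the partner of $v$ with at most two coins, then update the switches of $v$ and $\mathcal S(\{v\})$.

Each choice has the correct conditional law, so the sample is exact. The product of the chosen probabilities is the weight of the matching divided by the partition function. Taking any choice of positive probability at each leaf therefore gives deterministic inference.

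There are four merges per internal node, so (6) bounds the total cost. ∎

## Appendix C: Future Work

- What is the worst-case cost of exact sampling when arithmetic on continuous random variables is allowed? Output probabilities then become integrals, and Lemma 3 does not apply.
- Does $\Phi(G)$ also determine the cost on graphs of bounded genus? Theorem 1 already supplies the lower bound.
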